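# Nesting with inscribed circles: beating a factor of two can take doubly exponentially many circles

Claude

*Autonomous unpublished manuscript*

**Abstract** Jones's QP-Nest algorithm bounds the length of a nest of freely rotating polygons from below by requiring only that circles inscribed in different shapes not overlap. We ask how many circles make this bound accurate. For every fixed $\varepsilon>0$, we construct problems with $N$ shapes and integer coordinates of size $O(N)$ in which the optimal length is at least $2-\varepsilon$ times the bound given by *any* $2^{2^N}$ circles. One shape has a hole, the others are convex, and all interior angles exceed $90^\circ$. For shapes with such angles, the factor two is sharp in the following sense. After a number of iterations polynomial in $N$ and the magnitude of the coordinates, the QP-Nest bound is within a factor $2+\varepsilon$ for all roll widths outside a set of small measure. It is within a factor three for every width. For arbitrary polygons with integer data, doubly exponentially many iterations give any fixed accuracy. The lower bound comes from a chain of levers that repeatedly squares a displacement. The factors two and three come from coloring a planar contact graph.

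**Keywords** Nesting · Inscribed circle · Lower bound · Global optimization · Rotation · Planar graph

## 1 Introduction

Suppose a cutting room has laid out its patterns on ten meters of cloth and wants to know whether nine would do. A heuristic may find a shorter nest, but it cannot show that none exists. That takes a lower bound, and lower bounds are hard to obtain when the patterns can rotate freely.

One approach is to model non-overlap exactly. Kallrath [6] does this for convex shapes by introducing a separating line for each pair. Nonconvex shapes can first be cut into convex pieces. The model has polynomial size, but many variables.

Jones [5] avoids these variables by inscribing circles in the shapes and keeping only the circles apart. The result is a quadratic program (QP) whose value is a lower bound. His algorithm, QP-Nest, solves this QP, adds circles where the shapes still overlap, and repeats. Wang, Hanselman, and Gounaris [14] later developed a specialized branch-and-bound method for the circle model.

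QP-Nest has two stopping tests. The first asks whether the lower bound is close to the length of a known nest. The second asks whether the shapes penetrate each other only slightly. Jones expects the first to be the usual one, but his convergence proof concerns the second. These are different questions, because removing a tiny overlap may require moving a whole shape to the end of the roll.

Complexity theory suggests that the difference matters. Abrahamsen, Miltzow, and Seiferth [1] show that packing with rotations is as hard as solving systems of real polynomial equations. Erickson, van der Hoog, and Miltzow [4] show how a little extra room reduces the precision that packing problems require. Neither result counts circles. In particular, a need for high precision does not by itself force many circles, since a few circles might be placed exactly at the critical contacts. We know of no published bound on the number of circles needed for a given accuracy in *length*.

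We give three such bounds for $N$ shapes with integer coordinates of magnitude at most $B$. Call a shape *blunt* if all its interior angles exceed $90^\circ$. A blunt shape may be nonconvex and may have holes.

- There are problems with blunt shapes in which $B^{2^{\Omega(N)}}$ circles, however placed, leave a gap of a factor $2-\varepsilon$. This holds throughout an interval of roll widths (Theorem 3).
- For arbitrary shapes and an integer width at most $B$, QP-Nest reaches any fixed accuracy in $B^{2^{O(N)}}$ iterations (Theorem 1). So the doubly exponential growth is best possible.
- For blunt shapes, $(NB)^{O(1)}$ iterations give a factor $2+\varepsilon$ outside a small set of widths, and a factor three at every width (Theorem 2). So the factor two is also best possible for a gap that persists over an interval of widths.

The construction borrows two ideas from mechanics. A body can be immobilized by second-order effects alone [9], and such effects can be compounded along a chain, as in the bar-and-joint mechanisms discussed by Tarnai and Lengyel [10]. We end the chain with a sliding part, so that the critical contact can always move to a place the circles miss. The upper bounds combine Jones's area argument with quantifier elimination [2] and Thomassen's work on coloring planar graphs [11,12].

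We start with a single link of the chain. We then define the bound, prove the two convergence theorems, and assemble the hard problems.

## 2 A simple problem

Fix $\beta\le 1/8$ with $1/\beta$ a positive integer, and put $h=1-\beta$. The *lever* $Q^{+}$ is the heptagon with vertices

$$(-4,h),\ (-4,-h),\ (0,-1),\ (\tfrac32,-\tfrac12),\ (2,\tfrac12),\ (\tfrac{15}{8},\tfrac34),\ (0,1).$$

Its sides have directions $(0,-1)$, $(4,-\beta)$, $(3,1)$, $(1,2)$, $(-1,2)$, $(-15,2)$, $(-4,-\beta)$. Consecutive directions have positive cross and dot products, so the lever is convex and blunt. It contains a circle of radius $h$. Let $Q^{-}$ be its mirror image in the $x$-axis.

For $\sigma=\pm1$, call the vertex $(2,\sigma/2)$ the *tip* of $Q^\sigma$, and call the side on $x=-4$ its *back*. A point is *behind* the lever if it lies on or to the left of the line through the back.

Put the lever in the channel $|y|\le1$, with a fixed pin behind it at $(-4,\sigma/2)$. How can it move? Rotate it about the origin by an angle with cosine $c>0$ and sine $s$, and then translate it by $(a,b)$. Keeping the vertices $(0,\pm1)$ in the channel requires

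$$|b|\le 1-c. \tag{1}$$

Keeping the pin behind the lever requires

$$ca\ \ge\ 4(1-c)+s(\sigma/2-b). \tag{2}$$

The tip advances to the right by $u=a+2c-\sigma s/2-2$. In terms of $u$, inequality (2) reads

$$cu\ \ge\ (1-c)(4-2c+\sigma s/2)-sb. \tag{3}$$

**Lemma 1**

(a) *If (1) and (2) hold and $u\le0$, then the lever has not moved.*

(b) *Let $0<w\le10^{-4}$. Take $s=2\sigma w$, $b=0$, and equality in (2). Then $0<u\le5w^2$, no point of the lever moves more than $12w$, and every point $(-4+w,\,-\sigma/2+v)$ with $|v|\le1/2$ is behind the lever.*

*Proof* (a) By (1) and (3), $cu\ge(1-c)(4-2-\frac12-1)=(1-c)/2$. Hence $c=1$ and $s=b=0$. Now $a=u\le0$, while (2) gives $a\ge0$.

(b) Equality holds in (3). We have $0<1-c\le0.51s^2$ and $0<(4-2c+\sigma s/2)/c\le2.1$, which gives $0<u\le5w^2$. The translation has length at most $2w$, and the rotation moves each point by at most $10w$. Finally, the back passes through the pin and has inward normal $(c,s)$. The given point differs from the pin by $(w,-\sigma+v)$, and

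$$cw+s(-\sigma+v)\le w(1-2+2|v|)\le0. \qquad\square$$

So the lever can absorb a push of size $w$ on its back and pass on a push of order $w^2$. It can never absorb the push completely.

## 3 The QP-Nest bound

A *shape* is a compact polygon with connected interior, bounded by disjoint simple closed curves. In the theorems, all vertices have integer coordinates in $[-B,B]$, where $B\ge2$. Each shape then has diameter between $1$ and $3B$. As in [5], a circle includes its interior.

A *layout* assigns a rotation and a translation to each shape. It has length at most $L$ on a roll of width $W$ if all shapes lie in $[0,L]\times[0,W]$. Its *overlap radius* is the radius of the largest circle contained in two different shapes, or zero if there is none. A layout with overlap radius zero is a *nest*. An overlap of interiors survives small motions, so a limit of layouts whose overlap radii tend to zero is a nest.

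We consider only widths at which every shape fits on the roll. The optimal nest length $L^*(W)$ is then at most $3NB$.

Given a family $\mathcal C$ of inscribed circles, let $\ell_{\mathcal C}(W)$ be the least length of a layout in which circles of different shapes have disjoint interiors. This is the value of Jones's QP, without his symmetry-breaking constraints. Clearly $\ell_{\mathcal C}(W)\le L^*(W)$.

An iteration of QP-Nest finds an optimal layout for the current family and a largest circle lying in two shapes. It adds that circle, possibly enlarged, to the shapes containing it. Write $\ell_k(W)$ for the bound in iteration $k$. The initial family is arbitrary. We assume that the QPs are solved exactly and that the algorithm continues until its layout is a nest. If that happens, all later $\ell_k$ equal $L^*$.

The following is the proof of Theorem 1 in [5], read quantitatively.

**Lemma 2** *For every $k$, some layout of length at most $\ell_k(W)$ has overlap radius at most $2B\sqrt{N/k}$.*

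*Proof* Let $r_j$ be the overlap radius in iteration $j$. No point of the new circle is interior to old circles of both shapes. The total area covered by circles therefore grows by at least $\pi r_j^2$. This area never exceeds $4NB^2$, so $r_j^2\le4NB^2/k$ for some $j\le k$. Also $\ell_j\le\ell_k$. □

## 4 Convergence

Lemma 2 makes the overlap small. How small must it be before we learn something about $L^*$? Throughout this section, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from one statement to the next.

### 4.1 Convergence to the optimal length

We use the following form of quantifier elimination [2, Theorem 14.16]. Take a Boolean combination of any number of polynomial inequalities of degree at most $d\ge2$, with integer coefficients of magnitude at most $T\ge2$. A block of $q$ quantified variables can be eliminated, leaving $p$ free variables, so that the resulting polynomials have degree $d^{O(q)}$ and integer coefficients of magnitude $T^{d^{O(pq)}}$.

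**Lemma 3** *Let $S$ be the set of $t\ge0$ for which some $z\in\mathbb R^q$ satisfies $\Phi(z,t)$, where $\Phi$ is such a Boolean combination with $d=O(1)$. If $S$ is nonempty and $\inf S>0$, then $\inf S\ge T^{-2^{O(q)}}$.*

*Proof* Eliminate $z$. Some nonzero polynomial in the resulting formula vanishes at $\inf S$, since otherwise all signs would be constant nearby. A nonzero root of an integer polynomial with coefficients bounded by $T'$ has magnitude at least $1/(1+T')$. □

Describe the position of each shape by a cosine, a sine, and two translation coordinates. The statement "shapes $i$ and $j$ contain no common circle of radius greater than $t$" can be written with $O(1)$ free and quantified variables. It therefore has a quantifier-free form of degree $O(1)$ with coefficients $B^{O(1)}$.

**Theorem 1** *Let the shapes be arbitrary, let $W\le B$ be an integer, and let $0<\delta\le1$. Then $\ell_k(W)\ge L^*(W)-\delta$ whenever $k\ge(B/\delta)^{2^{CN}}$.*

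*Proof* Put $M=\lceil1/\delta\rceil$, and let $\Lambda$ be the largest multiple of $1/M$ strictly below $L^*(W)$. Let $S$ be the set of $t$ for which some layout of length at most $\Lambda$ has overlap radius at most $t$. These layouts form a compact set containing no nest, so $S$ is empty or has positive infimum.

By Lemma 3 with $q=4N$, every element of $S$ is at least $(NBM)^{-2^{O(N)}}$. For $C$ large enough, the layout of Lemma 2 has a smaller overlap radius than this. Hence $\ell_k(W)>\Lambda\ge L^*(W)-\delta$. □

### 4.2 Convergence to within a factor of two

The double exponential arose because we treated all $N$ shapes at once. For three shapes, the same argument gives a polynomial. Our plan is to divide a layout into groups that can be repaired three shapes at a time.

Given a layout and $0<\lambda\le1$, the *contact graph* $G_\lambda$ joins two shapes when their distance is at most $\lambda$.

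**Lemma 4** *Suppose the overlap radius is at most $(NB/\lambda)^{-C}$. Take a group of shapes whose induced subgraph of $G_\lambda$ has no cycle longer than three, and choose a root in each component of this subgraph. Then the group can be made into a nest without moving the roots and without moving any point more than $\lambda/2$.*

*Proof* Put $M=\lceil18N^2B/\lambda\rceil$. First consider two or three mutually adjacent shapes, one of which must stay fixed. In the coordinates of the fixed shape, the other translations have length at most $4B$. Call a layout with such translations *bad* if it cannot be made into a nest by moving each vertex of the other shapes at most $1/M$.

The overlap radii of bad layouts are bounded away from zero. Otherwise a sequence of bad layouts would converge to a nest, and its late terms would not be bad. Badness can be expressed with $O(1)$ variables and coefficients $(BM)^{O(1)}$. By quantifier elimination and Lemma 3, bad layouts have overlap radius at least $(BM)^{-O(1)}$. So, for large $C$, no adjacent pair or triangle in our layout is bad.

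Now take one component. Its blocks are edges and triangles, because a 2-connected graph on four or more vertices has a cycle longer than three. Repair each block separately, fixing its shape nearest the root. Each non-root shape $i$ thereby receives a rigid motion $g_i$ and a parent $p(i)$, namely the fixed shape of the block in which $i$ was moved.

The motion $g_i$ moves a shape of diameter at least one by at most $1/M$. Its rotation matrix therefore differs from the identity by at most $2/M$ in norm. The shapes of the component occupy a set of diameter at most $4NB$, so $g_i$ moves each point $x$ of this set by at most $9NB/M$.

Define $\hat g_i=\hat g_{p(i)}\circ g_i$, with the identity at the root, and apply $\hat g_i$ to shape $i$. Each block is now a rigid copy of its repaired version, so adjacent shapes do not overlap. Moreover,

$$|\hat g_i x-x|\le|g_ix-x|+|\hat g_{p(i)}x-x|.$$

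By induction, no point moves more than $9N^2B/M\le\lambda/2$. Nonadjacent shapes started more than $\lambda$ apart, so they do not overlap either. □

How many groups do we need? To account for the edges of the roll, let $\Omega$ be the closure of the exterior of the rectangle $[0,L]\times[0,W]$ containing the layout. Add $\Omega$ to $G_\lambda$ as one more vertex, with the same rule for adjacency.

**Lemma 5** *If the shapes are blunt, and both $\lambda$ and the overlap radius are at most $B^{-C}$, then $G_\lambda$, including $\Omega$, is planar.*

The reason is that four blunt corners cannot crowd around one point. The details are in the Appendix.

**Lemma 6** *Let $G$ be a planar graph with a distinguished vertex $\Omega$. The other vertices can be divided*

(a) *into two groups, neither of which induces a cycle longer than three;*

(b) *into three groups, each inducing a forest in which every tree contains at most one neighbor of $\Omega$.*

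In (a), cycles with chords are excluded too. This is a theorem of Thomassen [12]; see also Knauer, Rambaud, and Ueckerdt [7, Theorem 1]. Part (b) is proved in the Appendix.

**Theorem 2** *Let the shapes be blunt, let $0<\delta\le1$, and let $k\ge(NB/\delta)^C$. Then:*

(a) $L^*(W+\delta)\le2\ell_k(W)+\delta$ *for every $W$;*

(b) $L^*(W)\le2\ell_k(W)+\delta$ *for every $W$ outside a set of measure at most $\delta$, which depends only on the shapes and $\delta$;*

(c) $L^*(W)\le3\ell_k(W)$ *for every $W$.*

*Proof* Let $\lambda$ be the smaller of $\delta/2$ and the threshold in Lemma 5. Lemma 2 gives a layout of length $L\le\ell_k(W)$ to which Lemmas 4 and 5 apply.

For (a), repair the two groups of Lemma 6(a) separately. Each becomes a nest in a rectangle of size $(L+\lambda)\times(W+\lambda)$. Put the two rectangles end to end.

For (c), use the three groups of Lemma 6(b). Whenever a tree contains a neighbor of $\Omega$, make that shape the root. Every shape that moves is then more than $\lambda$ from the boundary. Each group thus becomes a nest inside the original rectangle.

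For (b), put $\eta=\delta^2/(6NB)$. The function $L^*$ is nonincreasing with values in $[0,3NB]$, so

$$\int\big(L^*(W)-L^*(W+\eta)\big)\,dW\le3NB\eta=\delta^2/2.$$

The integrand exceeds $\delta/2$ on a set of measure at most $\delta$. Outside that set, apply (a) with $\eta$ in place of $\delta$, increasing $C$ accordingly. □

Every shape contains a lattice triangle, so $\ell_k\ge1/(3B)$. Taking $\delta=\varepsilon/(3B)$ therefore turns (b) into a factor of $2+\varepsilon$.

## 5 Harder problems

Could a better choice of circles replace the factor two by something smaller? We now show that it cannot, unless the number of circles is doubly exponential.

**Theorem 3** *For every $\varepsilon\in(0,1)$ there are constants $K_0\ge100$ and $D$ with the following property. For all integers $N\ge3$ and $K\ge K_0$, there are $N$ blunt shapes with $B\le DNK^4$, and an interval $I\subset[0,B]$ of length at least two, such that*

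$$L^*(W')\ \ge\ (2-\varepsilon)\,\ell_{\mathcal C}(W)\qquad\text{for all }W,W'\in I$$

*and every family $\mathcal C$ of at most $K^{2^{N-2}}$ inscribed circles. One shape has $O(N)$ vertices and one hole. The others are convex and have at most eight vertices.*

With $K=K_0$, the coordinates are $O(N)$ and $2^{2^N}$ circles are not enough. With $K\ge DN$, we have $B\le K^5$ and $B^{2^{N-5}}$ circles are not enough. This matches Theorem 1 up to the constant multiplying $N$.

### 5.1 A chain of levers

Choose $\beta\le\varepsilon/5$ as in Section 2 and put $n=N-2$. The shapes are $n$ levers, a slider, and a frame. We work with rational coordinates and rescale at the end.

Let $\sigma_j=(-1)^j$. For $1\le j\le n$, the *home position* of lever $j$ is $Q_j=Q^{\sigma_j}+(6j,0)$. The *slider* is the octagon

$$|x|\le h,\qquad |y|\le h,\qquad |x|+|y|\le7h/4.$$

Its home position $Q_{n+1}$ is centered at $(6n+2+h,0)$, with its right side on the line $x=E:=6n+2+2h$. Each lever touches the next shape only with its tip.

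Fix a rational $\gamma$ with $0<\gamma\le\min(\beta,1/100)$, small enough for Lemma 7 below. It will depend only on $\beta$. Put $K_0=\lceil1/\gamma\rceil$ and $u_0=1/(5K^4)$. The pins are

$$p_j=(6j-4,\ \sigma_j/2)\quad(1\le j\le n),\qquad p_0=(2+u_0,\ 1/2).$$

Pin $p_0$ acts as the tip of an imaginary lever $0$ that has advanced by $u_0$.

The *frame* is made from the rectangle $[0,A]\times[-1-\beta,1+\beta]$, where $A=6n+6+9/\beta$, in three steps.

1. Cut out the convex chambers $(Q_j+[-\gamma,\gamma]^2)\cap\{|y|\le1,\ x\le E\}$ for $1\le j\le n+1$. Consecutive chambers have overlapping interiors and the others are disjoint, so this makes one hole.
2. At each pin $p$, restore the triangular tooth $\{p+(-t,v):0\le t\le3\gamma,\ |v|\le2t\}$. It projects from the left wall of its chamber and meets no other chamber. Its apex is obtuse.
3. Clip every frame corner of at most $90^\circ$ by a short, nearly symmetric cut with rational endpoints. Both new angles are then obtuse. Keep each cut within $\gamma/2$ of its corner, and use the same cut at corresponding corners along the chain.

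The frame is now blunt and contains all the pins. Its hole $H$ lies within distance $2\gamma$ of $\bigcup Q_j$. It also lies in the convex set $\{|y|\le1,\ x\le E\}$, because clipping adds to the hole only triangles whose vertices were already in it.

### 5.2 The chain does not fit

**Lemma 7** *If $\gamma$ is small enough in terms of $\beta$, the levers and the slider cannot all be nested in $H$.*

*Proof* We first locate the shapes. We claim that, for small $\gamma$, any copy of a lever or the slider inside $H$ can be moved into a single $Q_j$ by a rigid motion that displaces its points by less than $1/100$.

Suppose there were counterexamples with $\gamma\to0$, possibly with varying $n$. Each has diameter less than $7$, so it lies within $2\gamma$ of a union of at most three consecutive $Q_j$. Up to translation there are finitely many such unions. A subsequence therefore converges to a copy contained in one of them. The $Q_j$ meet only in isolated points, and the interior of the copy stays connected when these points are deleted. So the limit lies in a single $Q_j$, a contradiction.

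Now suppose all the shapes are nested in $H$. A lever is too long to lie in $Q_{n+1}$. If it lies in another $Q_j$, it equals $Q_j$, since their areas agree. Every lever is thus a slightly displaced copy of one of $Q_1,\dots,Q_n$. No second shape can use the same position without overlapping it. Hence all $n$ positions are occupied, and the slider is a slightly displaced copy of $Q_{n+1}$.

Number the levers by position, and let $u_j$ be the advance of the tip of lever $j$. The lever lies in the channel and does not contain $p_j$ in its interior. Since its displacement is less than $1/100$, the pin is behind it. So (1) and (2) hold, with the origin at $(6j,0)$.

The horizontal line through the last tip crosses both nearly vertical sides of the slider, because $3h/4>0.65$. The resulting chord has length at least $2h$ and ends at $x\le E$. The tip is near the left end of this chord and cannot lie inside it. Hence $u_n\le0$.

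If $u_j\le0$, then Lemma 1(a) puts lever $j$ exactly at home. The preceding tip, or $p_0$ when $j=1$, cannot enter its interior, so $u_{j-1}\le0$. Working backward gives $u_0\le0$, which is false. □

**Lemma 8** *If $A\le W'\le A+\beta$, then $L^*(W')\ge4-6\beta$.*

*Proof* Take a nest of length $L\le4$; longer nests satisfy the bound already. Each convex shape lies either in the hole or outside the outer boundary of the frame. By Lemma 7, one lies outside. It contains a circle of radius $h$, with center $z$, say.

The frame with its hole filled contains every circle of radius $h$ centered on a segment $\Sigma$ of length $A-2h\ge9/\beta$. So $z$ is at distance at least $2h$ from $\Sigma$. Both $z$ and $\Sigma$ lie in the box $[h,L-h]\times[h,W'-h]$.

The horizontal extent of $\Sigma$ is at most $3$. Its vertical extent is therefore at least $\sqrt{(A-2h)^2-9}\ge A-2h-\beta$. The box has height at most $A-2h+\beta$, so some point of $\Sigma$ is within $2\beta$ of $z$ in height. It follows that $2h\le(L-2h)+2\beta$, or $L\ge4-6\beta$. □

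### 5.3 The circles do not notice

**Lemma 9** *If $W\ge A$ and $\mathcal C$ has at most $K^{2^n}$ circles in the slider, then $\ell_{\mathcal C}(W)\le2+2\beta$.*

*Proof* Place the levers in order, using Lemma 1(b) with $w=u_{j-1}$ for lever $j$. Then $0<5u_j\le(5u_{j-1})^2$, so

$$0<u:=u_n\le\tfrac15K^{-2^{n+2}}. \tag{4}$$

No point moves more than $12u_0\le\gamma$. The top and bottom vertices of each lever are at heights $\pm c$, and its other vertices have $|y|\le h+\gamma\le1$. Each lever thus stays in its chamber.

By Lemma 1(b), pin $p_j$ and the preceding tip (or $p_0$) are behind lever $j$. The sides leaving these points run to the left with slopes close to $\pm2$, while the back is nearly vertical. By convexity, the corresponding teeth and the preceding lever lie entirely behind lever $j$. So the frame and the levers form a nest.

Place the slider at $Q_{n+1}+(0,t)$ with $|t|\le\gamma$. It lies in $H$ for all such $t$. The only overlap in the layout is the small triangle $\Delta$ in which lever $n$ crosses the slider's left side. Points of $\Delta$ are within $u$ of that side, and within $3u$ of the tip in height.

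Consider a circle of radius $\rho\le1$ inscribed in the slider. Its center is at least $\rho$ from the left side. Those of its points that are within $u$ of that side differ in height from the center by at most $\sqrt{2u}$. Indeed, if $\rho\ge u$, the squared difference is at most $\rho^2-(\rho-u)^2\le2u$. If $\rho<u$, the difference is at most $u$.

The values of $t$ for which this circle meets $\Delta$ therefore lie in an interval of length $2(\sqrt{2u}+3u)\le4\sqrt u$. By (4), all these intervals together have length at most

$$4K^{2^n}\sqrt u\ \le\ \tfrac4{\sqrt5}K^{-2^n}\ <\ 2\gamma.$$

Some $t\in[-\gamma,\gamma]$ avoids them all. For this $t$, no two circles of different shapes overlap, whatever circles the other shapes contain. Turning the layout through $90^\circ$ puts it on the roll with length $2+2\beta$. □

*Proof of Theorem 3* Take $I=[A,A+\beta]$. By Lemmas 8 and 9,

$$\frac{L^*(W')}{\ell_{\mathcal C}(W)}\ge\frac{4-6\beta}{2+2\beta}\ge2-5\beta\ge2-\varepsilon.$$

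Apart from its ends, the construction repeats with period $12$, and only the tooth at $p_0$ depends on $K$. So the frame has $O(N)$ vertices, and all coordinates have a common denominator $D_0K^4$, where $D_0$ depends only on $\beta$. Scaling by this denominator gives integer coordinates. The coordinates and the widths in $I$ are then at most $DNK^4$ for a suitable $D$, and $I$ has length $\beta D_0K^4\ge2$. □

## 6 Discussion

The lower bound rests on two features of the example:

- The levers shrink an unavoidable overlap to doubly exponentially small size.
- The slider lets that overlap occur anywhere along a stretch of one side.

The second feature is what defeats adaptive placement. Theorem 3 allows the circles to be chosen with full knowledge of the problem. It also covers methods that delete circles, or use different circles at different nodes of a search tree, as long as circles are their only means of excluding overlap. One simply pools every circle ever used. By contrast, separating lines describe these same problems exactly with a QP of polynomial size. Saving variables by using circles can thus cost doubly exponentially many constraints.

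The example also separates Jones's two stopping tests. If the penetration test stops the algorithm before the slider has $K^{2^{N-2}}$ circles, the returned layout is little more than half as long as the best true nest, or shorter still.

Is the nonconvex frame necessary? Jones suspected that nonconvexity is a source of difficulty, and a standard scaling argument supports him here. Suppose all shapes are convex and the overlap radius $r>0$ is small. Each shape contains a circle of radius $1/(9B)$. Shrink the shape about that circle's center by the factor $1-18Br$. Every point of the shrunken shape is the center of a circle of radius $2r$ in the original, so the shrunken shapes are disjoint. Enlarging the whole picture gives a nest in a rectangle only $1/(1-18Br)$ times as large. By Lemma 2, a gap like ours, which survives a relative increase in width of order $1/N$, therefore requires a nonconvex shape.

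Our upper bounds count iterations, and each iteration still requires the global solution of a nonconvex QP. Two questions also remain open. At the exceptional widths of Theorem 2(b), the best factor attainable for blunt shapes with polynomially many circles lies between two and three, and we have not determined it. For shapes with right or acute angles, the contact graph need not be planar, and we do not know whether Theorem 2 still holds.

## Appendix

### Proof of Lemma 5

Call the shapes and $\Omega$ *regions*. No two regions share a circle of radius greater than the overlap radius $r$. We first show that there is a number $\kappa=B^{-O(1)}\le1/10$ such that every region $X$ has the following properties.

(i) Each $x\in X$ is the apex of a circular sector in $X$ with radius $\kappa$ and angle $\pi/2+4\kappa$.

(ii) There is a base point $o_X$ to which each $x\in X$ can be joined by a polygonal path, such that for every $z$ on the path, the circle about $z$ of radius $\kappa\min(1,|z-x|)$ lies in $X$. For $\Omega$, we require this only for boundary points $x$.

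For (i), integrality gives three estimates. Nonadjacent sides are at least $1/(3B)$ apart. A circle meeting all three sides of a lattice triangle has radius at least the inradius, which is at least $1/(9B)$. An obtuse angle exceeds $\pi/2$ by at least $1/(8B^2)$.

So, for small $\kappa$, the circle of radius $\kappa$ about $x$ meets at most two sides, and if it meets two they are adjacent. Within this circle, the shape agrees with the plane, a half-plane, a convex wedge of angle at least $\pi/2+4\kappa$, or a union of two half-planes. Each contains the required sector. So does $\Omega$, which is a union of half-planes.

For (ii), triangulate the shape using only its vertices. Join the centroid of each triangle to the midpoints of those of its sides that are diagonals. This skeleton is connected and lies in the interior. In the shape's own coordinates, its vertices are multiples of $1/6$, so its distance from the boundary is at least $1/(108B)$.

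From $x$, go straight to the centroid of a triangle containing $x$, and then follow the skeleton to a fixed centroid $o_X$. The first triangle contains a circle of radius $1/(9B)$ about its centroid. By convexity, it contains a circle of radius $|z-x|/(27B^2)$ about each point $z$ of the first segment. This proves (ii) for shapes. For $\Omega$, go one unit along an outward normal and then follow the boundary of $[-1,L+1]\times[-1,W+1]$ to a fixed corner.

Now assume $r,\lambda<\kappa^4/32$, and put $R=\kappa^2/4$. We will use one elementary fact twice. For $0<t\le\kappa/2$, a sector with radius $\kappa$ and angle at least $4\kappa$ contains the circle of radius $\kappa t$ centered on its axis at distance $t$ from the apex.

*No point is within distance $R$ of four regions.* If one were, take a sector from (i) at the nearest point of each region. Two of the four axes make an angle of at most $\pi/2$, so those two sectors share a range of directions of angle $4\kappa$. Using this range and $t=\kappa/2$, we find circles of radius $\kappa^2/2$ in the two regions, with centers at most $2R$ apart. They share a circle of radius $\kappa^2/4>r$, which is impossible.

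Draw each edge $XY$ of $G_\lambda$ as follows. Choose closest points $x\in X$ and $y\in Y$. Follow the path from $o_X$ to $x$, the segment $xy$, and the path from $y$ to $o_Y$. Every point of this curve is within $\lambda$ of $X$ or $Y$. A point of the curve within $R/2$ of $x$ or $y$ is within $R$ of both regions. By (ii), every other point is the center of a circle of radius $d=\kappa R/2$ lying in $X$ or in $Y$.

Suppose the curves of edges $XY$ and $X'Y'$, with four distinct endpoints, meet at $z$. Since $z$ is not within $R$ of all four regions, we may assume that the circle of radius $d$ about $z$ lies in $X$. Some point of $X'$ or $Y'$ is within $\lambda\le d/2$ of $z$. Its sector, with $t=d/4$, contains a circle of radius $\kappa d/4=\kappa^4/32>r$ that also lies in $X$. This is again impossible.

So edges without a common endpoint have disjoint curves. This remains true after a small perturbation into general position. The Hanani–Tutte theorem [13] states that a graph is planar if it has a drawing in which every two such edges cross an even number of times. Hence $G_\lambda$ is planar. □

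### Proof of Lemma 6(b)

The argument is Thomassen's induction for five-list-coloring [11], with lists replaced by capacities as in [3,8]. We include it in the form needed here.

Consider a plane graph bounded by a cycle $v_1\dots v_p$, with all inner faces triangles. Give each vertex $v\ne v_1,v_2$ capacities $f_1(v),f_2(v),f_3(v)\in\{0,1,2\}$. Their sum must be at least three on the outer cycle and at least five inside.

*Claim.* Any coloring of $v_1,v_2$ with colors from $\{1,2,3\}$ extends to a coloring of all vertices, and there is an ordering beginning $v_1,v_2$, with the following property. Each other vertex $v$, of color $i$, has fewer than $f_i(v)$ earlier neighbors of color $i$.

We use induction on the number of vertices. For a single triangle, $v_3$ has two neighbors and total capacity at least three, so some color works.

If the outer cycle has a chord, first treat the part containing the edge $v_1v_2$. Then treat the other part with the ends of the chord precolored, and append its remaining vertices to the ordering.

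Otherwise, the neighbors of $v=v_p$ are $v_1$, $v_{p-1}$, and a set $U$ of inner vertices. Deleting $v$ puts $U$ on the outer cycle. Lower the capacity of $v$ for the color of $v_1$ by one. Here and below, capacities are never lowered past zero. At least two units remain, and there are two cases.

- *Two colors $i,j$ have positive remaining capacity.* Lower $f_i$ and $f_j$ by one on $U$, delete $v$, and apply induction. Give $v$ a color in $\{i,j\}$ different from that of $v_{p-1}$, and put it third in the ordering. The unit set aside at $v$ accounts for $v_1$. The units set aside on $U$ account for $v$.
- *Only one color $i$ has positive remaining capacity.* That capacity is two, so $v_1$ does not have color $i$. Set $f_i=0$ on $U$, delete $v$, and apply induction. Give $v$ color $i$ and put it last. Only $v_{p-1}$ can be a neighbor of the same color.

This proves the claim.

The lemma is trivial if $G$ has at most three vertices. Otherwise, add edges to make $G$ a triangulation, and delete $\Omega$. Its former neighbors form the outer cycle. Use capacities $(1,1,1)$ on that cycle and $(2,2,2)$ inside, and give $v_1,v_2$ different colors.

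Every vertex now has at most one earlier neighbor of its own color, so each color class induces a forest. Counting edges shows that each tree has exactly one vertex with no earlier neighbor in the tree. Every outer vertex is of this kind, so each tree contains at most one neighbor of $\Omega$. □
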